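\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_s}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\overline{p}}
\newcommand{\oP}{\overline{P}}

\title{Social Distancing Equilibria in Threshold-Linear SI Games with Unobserved Prevalence: a Sharp Dispersion Threshold and a Price of Anarchy of $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the undiscounted, finite-duration SI social-distancing game with threshold-linear costs, Olson and Reluga showed that in equilibrium everybody waits and then locks down on the same date, and that this date is also the best one for society. Their players know the prevalence. We study how far these conclusions extend when players share a prior on the initial prevalence and observe only their own infection status. For every prior, the equilibrium distribution of lock-down dates is unique. It is a single date if the initial odds of infection are no more dispersed than an exponential variable, in the sense of Laplace transforms. Every other law with finite mean, suitably rescaled, gives a game whose equilibrium is staggered and Pareto dominated. If the odds have a log-concave density, the equilibrium is optimal among all policies that use the players' information. For gamma-distributed odds, both of the original conclusions therefore hold for all parameter values exactly when the shape is at least~$1$. Finally, for every prior the equilibrium costs at most $4/3$ times as much as any such policy, and gamma priors of small shape show that $4/3$ cannot be lowered.
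\end{abstract}

\section{Introduction}

People facing a new epidemic must decide how much contact to give up, often before anybody can tell them how far the infection has spread. Each decision changes the risks run by others, so it is natural to study these decisions as a game. Dynamic social-distancing games were developed by \citet{Reluga2010,Reluga2013} and \citet{Chen2012}, and few of them have been solved exactly.

One exception is the SI game of \citet{OlsonReluga2026}. There, a vaccine arrives on a known date, costs are not discounted, and spending reduces risk linearly until protection is perfect. They prove that the unique equilibrium is to do nothing until a certain date and to distance completely afterwards. They also prove that there is no free-riding, in the sense that a planner choosing a common lock-down date would choose the equilibrium one. Both results assume perfect information. In particular, the date depends on the initial prevalence, which is among the hardest things to know early in an outbreak.

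Several other kinds of uncertainty have been studied, including uncertainty about the vaccination date \citep{Schnyder2023,Doebeli2026} and about one's own health \citep{BarilTremblay2021,Toxvaerd2022,Doebeli2026}. The closest work we know is that of \citet{BarilTremblayWP}, whose agents are uncertain about the course of the epidemic itself. They characterize an interior symmetric equilibrium and examine its welfare by simulation. Learning from the absence of bad news, which drives our results, is familiar from strategic experimentation \citep{KellerRady2015}. We know of no earlier result that locates the amount of uncertainty at which a common lock-down stops being an equilibrium, or that bounds the resulting loss.

Our goal is to answer both questions for the game of Olson and Reluga. We change one hypothesis: the initial prevalence is drawn from a common prior, and prevalence is never observed, either by the players or by the planner. Uniqueness survives for every prior (Theorem~\ref{thm:unique}). The common lock-down date survives at every scale of the initial odds exactly when their law, assumed to have finite mean, is in the $\cL$-class of reliability theory (Theorem~\ref{thm:threshold}). Optimality survives for log-concave densities (Theorem~\ref{thm:optimal}). Within the gamma family, both properties are lost as soon as the law is more dispersed than the exponential (Corollary~\ref{cor:gamma}). The exponential is the law produced by stochastic growth from one index case, so the simplest outbreak sits exactly on the boundary. Over all priors, the worst-case price of anarchy is $4/3$ (Theorem~\ref{thm:poa}).

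We first set up the game and collect some identities. We then analyze delay strategies, which contain all best responses, and find the threshold. The next two sections compare the equilibrium with arbitrary time-dependent policies, including those that treat individuals differently. The proof of uniqueness is in the Appendix.

\section{SI Distancing Game with Unobserved Prevalence}

We use the units of \citet{OlsonReluga2026}, in which the population size, the transmission rate and the cost of infection all equal~$1$. The game ends at time $t_f>0$. A susceptible person who spends at rate $c$ has relative risk $\sigma=(1-mc)^+$, where $m>0$ is the efficiency of distancing. Spending above $1/m$ is wasted, so we describe behavior by the exposure $\sigma\in[0,1]$, which costs $(1-\sigma)/m$ per unit time. Spending stops at infection.

The initial prevalence $I_0\in(0,1)$ is random with a commonly known law. We write $S_0=1-I_0$ and call $Z=I_0/S_0$ the \emph{initial odds}. Players see only whether they themselves are infected. A \emph{strategy} is therefore a measurable function $\sigma:[0,t_f]\to[0,1]$, followed while the player remains susceptible. A \emph{profile} assigns a strategy $\sigma_i$ to each player $i\in[0,1]$, with $\sigma_i(t)$ jointly measurable. It is \emph{uniform} if all the $\sigma_i$ agree. Initial infection is independent of the label $i$. For each value of $Z$, a profile determines the epidemic through
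\begin{equation}\label{eq:dyn}
p_i(t)=\exp\Big(-\int_0^t\sigma_iI\,ds\Big),\qquad
\op=\int_0^1p_i\,di,\qquad S=S_0\op,\qquad I=1-S.
\end{equation}
This Volterra equation has a unique continuous solution by Picard iteration. The prevalence $I$ is nondecreasing, with values in $[I_0,1)$.

A player who is susceptible at time $0$ evaluates expectations by $\Es[F]=\E[S_0F]/\E[S_0]$. The disutility of a strategy $\sigma$ against a given profile is
\begin{equation}\label{eq:D}
D(\sigma)=\Es\int_0^{t_f}\Big[\frac{1-\sigma}{m}+\sigma I\Big]p\,dt,
\qquad p(t)=\exp\Big(-\int_0^t\sigma I\,ds\Big).
\end{equation}
A profile is an \emph{equilibrium} if almost every $\sigma_i$ minimizes $D$. The social cost of a profile is $\cE=\int_0^1D(\sigma_i)\,di$, and its expected burden, counting the initial cases, is $\E[I_0]+\E[S_0]\,\cE$. A planner may choose any profile. When $Z$ is deterministic and the profile is uniform, we recover the game of Olson and Reluga.

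\begin{table}[t]
\centering
\caption{Principal symbols.}
\begin{tabular}{cl}
Symbol & Meaning\\ \hline
$Z$ & initial odds of infection, $I_0/S_0$\\
$a$ & the constant $m-t_f$, which may have either sign\\
$u(t)$ & mean exposure, $\int_0^1\sigma_i(t)\,di$\\
$S^\circ,I^\circ,p^\circ$ & the epidemic without distancing\\
$\lambda(x)$ & prevalence expected by a survivor of that epidemic at time $x$\\
$\chi(t)$ & time that epidemic needs to reach prevalence $I(t)$\\
$\tau^*,W^*,\cE^*$ & the best common lock-down date, its payoff and its cost
\end{tabular}
\end{table}

\section{Preliminary analysis}

If nobody distances, the epidemic at time $x$ is
\[
S^\circ(x)=\frac1{1+Ze^x},\qquad I^\circ=1-S^\circ,\qquad
p^\circ=\frac{S^\circ}{S_0},\qquad \frac{dp^\circ}{dx}=-I^\circ p^\circ .
\]
Put $P^\circ=\Es[p^\circ]$ and $\lambda=\E[S^\circ I^\circ]/\E[S^\circ]$, so that $dP^\circ/dx=-\lambda P^\circ$.

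It is easier to maximize the \emph{payoff} $m(1-D)$ than to minimize $D$. Let $a=m-t_f$. For a fixed value of $Z$, the payoff of $\sigma$ is
\begin{equation}\label{eq:payoff}
m\,p(t_f)-\int_0^{t_f}(1-\sigma)p\,dt
=a+\int_0^{t_f}\sigma p\,[1-(a+t)I]\,dt ,
\end{equation}
where the equality follows by differentiating $(a+t)p$. The \emph{delay strategy} with lock-down date $\tau\in[0,t_f]$ is $\sigma=\mathbf 1_{[0,\tau)}$, so $\tau=t_f$ means never distancing. Its payoff is $(a+\tau)p(\tau)$. If everybody uses the date $\tau$, the expected payoff is
\begin{equation}\label{eq:W0}
W^\circ(\tau)=(a+\tau)P^\circ(\tau),\qquad
\frac{dW^\circ}{d\tau}=P^\circ(\tau)\,[1-(a+\tau)\lambda(\tau)].
\end{equation}
Let $W^*$ be the maximum of $W^\circ$ on $[0,t_f]$, let $\tau^*$ be its largest maximizer, and let $\cE^*=1-W^*/m$. Note that $W^*\ge a$ and $0<W^*<m$, and hence that $a+\tau^*>0$.

\begin{lemma}\label{lem:delay}
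Against any profile, a strategy that is not almost everywhere equal to a delay strategy is strictly worse than some delay strategy.
\end{lemma}

\begin{proof}
Let $\sigma$ be such a strategy, and put $\tau=\int_0^{t_f}\sigma\,dt$. We have $p(t)\ge p(t_f)$, strictly when $t$ is below the essential supremum of $\{\sigma>0\}$. On a positive-measure set of those times, $\sigma<1$. So the left side of Eq.~\eqref{eq:payoff} is less than $(a+\tau)p(t_f)$ for every $Z$. Since $I$ is nondecreasing, $p(t_f)\le\exp(-\int_0^\tau I\,dt)$. If $a+\tau\ge0$, the date $\tau$ is therefore strictly better than $\sigma$. If $a+\tau<0$, then $\sigma$ has negative payoff, while the date $t_f$ has positive payoff.
\end{proof}

Lemma~\ref{lem:delay} does not constrain a planner, who also cares about the people a player infects. To handle general profiles, we measure the progress of the epidemic by the clock $\chi(t)$ defined by $I(t)=I^\circ(\chi(t))$. This clock depends on $Z$. We write
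\[
\chi_f=\chi(t_f),\qquad u=\int_0^1\sigma_i\,di,\qquad X=\int_0^{t_f}u\,dt,\qquad
C=\int_0^{t_f}(t-\chi)\dot I\,dt .
\]
Let $J$ be the population average of the payoff \eqref{eq:payoff}, so that $\cE=1-\Es[J]/m$.

\begin{lemma}\label{lem:clock}
For every profile and every $Z$, we have $0\le\dot\chi\le1$, $C\ge0$, $\chi_f\le X$, and
\begin{align}
J&=a+\int_0^{t_f}p^\circ(\chi)\,[1-(a+t)I^\circ(\chi)]\,\dot\chi\,dt\label{eq:J1}\\
&=(a+\chi_f)\,p^\circ(\chi_f)-C/S_0.\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:dyn}, $\dot I=S_0I\int\sigma_ip_i\,di$. By the definition of the clock, $\dot I=\dot\chi SI$ and $\op=p^\circ(\chi)$. Hence
\begin{equation}\label{eq:chidot}
\dot\chi=\frac1{\op}\int_0^1\sigma_ip_i\,di\in[0,1],
\end{equation}
so $\chi\le t$ and $C\ge0$. Averaging Eq.~\eqref{eq:payoff} gives Eq.~\eqref{eq:J1}, and writing $t=\chi+(t-\chi)$ gives Eq.~\eqref{eq:J2}.

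Define $y(t)$ by $p^\circ(y)=\exp(-\int_0^tuI\,ds)$. Jensen's inequality gives $\op\ge p^\circ(y)$, so $\chi\le y$. Then $I^\circ(y)\dot y=uI^\circ(\chi)\le uI^\circ(y)$, and so $\chi_f\le y(t_f)\le X$.
\end{proof}

If the profile is uniform, or if $Z$ is deterministic, then $\chi_f$ is deterministic and Eq.~\eqref{eq:J2} gives $\Es[J]\le W^\circ(\chi_f)\le W^*$. Thus $\cE^*$ is the least cost of a uniform profile. A planner can do better only when prevalence is uncertain, and only by treating identical people differently.

\section{Delay strategies}

A profile of delay strategies is described by the distribution $\mu$ of its dates. Its mean exposure is $u(t)=\mu((t,t_f])$. If $q$ is the survival probability of a player who has not yet locked down, then
\begin{equation}\label{eq:delaydyn}
\dot q=-Iq,\qquad \dot I=S_0\,u\,qI,\qquad \op(t)=\int q(\min(t,\tau))\,\mu(d\tau).
\end{equation}
The date $\tau$ earns $W^\mu(\tau)=(a+\tau)P^\mu(\tau)$, where $P^\mu=\Es[q]$. By Lemma~\ref{lem:delay}, equilibria correspond to the distributions $\mu$ supported on the maximizers of $W^\mu$.

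\subsection{Equilibria}

\begin{theorem}\label{thm:unique}
For every prior and all $m,t_f>0$, there is exactly one equilibrium distribution of lock-down dates. Its earliest date is $\tau^*$, and almost every player has disutility $\cE^*$.
\end{theorem}

\begin{proof}
If $\mu_n\to\mu$ weakly, then $u_n\to u$ in $L^1$. Gronwall's inequality applied to Eq.~\eqref{eq:delaydyn}, with constants independent of $Z$, shows that $W^{\mu_n}\to W^\mu$ uniformly. So the correspondence sending $\mu$ to the probability measures supported on the maximizers of $W^\mu$ has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \citep{Glicksberg1952}. This gives an equilibrium.

Let $\tau_0$ be the least point in the support of an equilibrium $\mu$. Up to time $\tau_0$ nobody distances, so $P^\mu=P^\circ$ there. Afterwards, Eq.~\eqref{eq:chidot} gives $\dot\chi=uq/\op\le u<1$, so $I<I^\circ$ and $P^\mu>P^\circ$. Therefore
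\[
W^*\ge W^\circ(\tau_0)=W^\mu(\tau_0)\ge W^\mu(\tau^*)\ge W^\circ(\tau^*)=W^*,
\]
and the last inequality would be strict if $\tau^*>\tau_0$. It follows that the equilibrium payoff is $W^*$ and that $\tau_0=\tau^*$. Uniqueness of $\mu$ is proved in Appendix~\ref{app:unique}.
\end{proof}

\subsection{The dispersion threshold}

We call the equilibrium \emph{single-date} if everybody locks down at $\tau^*$, and \emph{staggered} otherwise. Suppose everybody uses $\tau^*$. No earlier date is better, and prevalence is frozen from $\tau^*$ on. A player who stays exposed for a further time $y$ multiplies their payoff by
\begin{equation}\label{eq:ratio}
R(y)=\Big(1+\frac y{a+\tau^*}\Big)\,
\frac{\E\big[S^\circ(\tau^*)\,e^{-yI^\circ(\tau^*)}\big]}{\E[S^\circ(\tau^*)]}.
\end{equation}
So the equilibrium is single-date exactly when $R\le1$ on $[0,t_f-\tau^*]$. This can fail, because remaining uninfected is evidence that prevalence is low.

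Following \citet{Klefsjo1983}, a positive random variable $Y$ with finite mean belongs to the class $\cL$ if
\begin{equation}\label{eq:Lclass}
\E\,e^{-yY}\le\frac1{1+y\,\E Y}\qquad\text{for all }y\ge0 .
\end{equation}
The class is closed under rescaling. It contains the constants, and exponential variables satisfy \eqref{eq:Lclass} with equality. Eq.~\eqref{eq:ratio} calls for a condition of this kind on the survivors' beliefs at time $\tau^*$. The next lemma shows that logistic growth, combined with Bayesian updating, never takes a law out of $\cL$.

For $\theta\ge0$, let $Y_\theta=Y/(1+\theta Y)$ and define
\[
L(\theta,y)=\E\Big[\frac{e^{-yY_\theta}}{1+\theta Y}\Big],\qquad
c_j(\theta)=\E\Big[\frac{Y_\theta^{\,j}}{1+\theta Y}\Big],\qquad
\ell=\frac{c_1}{c_0}.
\]

\begin{lemma}\label{lem:flow}
If $Y\in\cL$, then $L(\theta,y)\le c_0(\theta)/(1+\ell(\theta)y)$ for all $\theta,y\ge0$.
\end{lemma}

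\begin{proof}
For $\theta>0$ the variable $Y_\theta$ is bounded, and we may differentiate under the expectation. This gives $c_j'=-(j+1)c_{j+1}$ and $\mathcal HL=0$, where $\mathcal H=\partial_\theta-\partial_y-y\partial_y^2$. With $\gamma=c_0c_2/c_1^2-1\ge0$, it follows that
\begin{equation}\label{eq:ell}
\ell'=-\ell^2(1+2\gamma).
\end{equation}
Put $h=1+\ell y$ and $G=c_0/h$. Then
\[
\partial_\theta G=G\ell\Big[-1+\frac{(h-1)(1+2\gamma)}h\Big],\qquad
(\partial_y+y\partial_y^2)G=G\ell\Big[-\frac1h+\frac{2(h-1)}{h^2}\Big],
\]
so that
\begin{equation}\label{eq:source}
\mathcal H(G-L)=\frac{2G\ell\,(h-1)}{h}\Big(\gamma-\frac1h\Big).
\end{equation}

We claim that if $\theta,y>0$ and $\gamma\le1/h$, then $L<G$. This rests on the two-moment bound for Laplace transforms \citep{Eckberg1977}, whose proof we include. Let $U=Y_\theta/\ell$, and let $\widetilde\E$ denote expectation with weights proportional to $1/(1+\theta Y)$. Then $\widetilde\E U=1$ and $\widetilde\E U^2=1+\gamma\le b$, where $b=1+1/h$. The function $\phi(v)=(1-e^{-(h-1)v})/v=\int_0^{h-1}e^{-sv}ds$ is convex and decreasing. Jensen's inequality under the size-biased law of $U$ gives
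\[
1-\frac L{c_0}=\widetilde\E[U\phi(U)]\ge\phi(\widetilde\E U^2)\ge\phi(b).
\]
Since $(h-1)b=h-1/h>2\ln h$ for $h>1$, we have $\phi(b)>(1-h^{-2})/b=1-1/h$. This proves the claim.

Now fix $\theta_1>0$. The function $G-L$ is continuous on $[0,\theta_1]\times[0,\infty)$ by dominated convergence. It is nonnegative at $\theta=0$ by \eqref{eq:Lclass}, and it vanishes at $y=0$. It is also at least $-\E e^{-yY_{\theta_1}}$, which tends to $0$ as $y\to\infty$. If it were negative somewhere, it would attain a negative minimum at a point with $\theta,y>0$, and there $\mathcal H(G-L)\le0$. But the claim forces $\gamma>1/h$ at that point, contradicting Eq.~\eqref{eq:source}.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $Y>0$ have finite mean. The game with initial odds $Z=\varepsilon Y$ has a single-date equilibrium for all $\varepsilon,m,t_f>0$ if and only if $Y\in\cL$. Moreover, under any prior a staggered equilibrium is Pareto dominated: some profile leaves no player worse off and makes a positive fraction strictly better off.
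\end{theorem}

\begin{proof}
Put $\theta=\varepsilon e^{\tau^*}$. Then $I^\circ(\tau^*)=\theta Y_\theta$ and $\lambda(\tau^*)=\theta\ell(\theta)$, and the last factor in Eq.~\eqref{eq:ratio} is $L(\theta,\theta y)/c_0(\theta)$.

Suppose $Y\in\cL$. There is nothing to check if $\tau^*=t_f$. Otherwise Eq.~\eqref{eq:W0} gives $1/(a+\tau^*)\le\lambda(\tau^*)$, and Lemma~\ref{lem:flow} gives $R\le1$.

Suppose $Y\notin\cL$. Normalize $\E Y=1$, and choose $s>0$ with $(1+s)\E e^{-sY}>1$. Take
\[
t_f=2sa,\qquad m=a+t_f,\qquad \varepsilon=\frac1{2a},
\]
and let $a\to\infty$. Eq.~\eqref{eq:ell} does not use \eqref{eq:Lclass}, so $\ell\le\ell(0)=1$ and $a\lambda(0)\le1/2$. By Eq.~\eqref{eq:W0}, this forces $\tau^*>0$, and hence $\theta\ell(\theta)=\lambda(\tau^*)\le1/a$. Also $W^*\ge a$ implies
\[
\frac{c_0(\theta)}{c_0(\varepsilon)}=P^\circ(\tau^*)\ge\frac1{1+2s}.
\]
Since $c_0(0)=1$ and $c_0(\infty)=0$, this keeps $\theta$ bounded. The function $\theta\ell(\theta)$ is continuous and positive on $(0,\infty)$, so $\theta\to0$.

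For large $a$ we therefore have $0<\tau^*\le\ln(2a)<t_f$, and so $(a+\tau^*)\,\theta\ell(\theta)=1$. The extra time $y=s(a+\tau^*)$ satisfies $\tau^*+y\le t_f$ for large $a$, and $\theta y=s/\ell(\theta)\to s$. Thus $R(y)\to(1+s)\E e^{-sY}>1$, and the equilibrium is staggered.

Finally, if the equilibrium is staggered, then $R(y)>1$ for some admissible $y>0$. Give the date $\tau^*+y$ to a small fraction of the players and the date $\tau^*$ to the rest. The latter earn exactly $W^*$. The former earn more than $W^*$, by continuity of $\mu\mapsto W^\mu$. In equilibrium all earn $W^*$, by Theorem~\ref{thm:unique}.
\end{proof}

\section{General Analysis}

We now ask when the equilibrium is optimal among all profiles. Eq.~\eqref{eq:J2} shows what a planner can gain. If exposure is concentrated on a subgroup, that subgroup is soon depleted in a severe outbreak but not in a mild one. The final clock $\chi_f$ then responds to $Z$, even though nobody observes $Z$. The price of this response is the term $C$, and the next lemma bounds that price from below. In this section, $z$ denotes a value of $Z$.

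\begin{lemma}\label{lem:sens}
For every profile, $\chi_f$ is continuously differentiable in $z$, and
\[
-S(t_f)\,z\,\frac{d\chi_f}{dz}\le C .
\]
\end{lemma}

\begin{proof}
The linearization of Eq.~\eqref{eq:dyn} in $I$ is the identity minus a Volterra operator with bounded kernel. It is invertible on the continuous functions on $[0,t_f]$, so the implicit function theorem gives differentiability.

Write $\partial=z\,\partial_z$, $s_i=S_0p_i$ and $b_i=-\partial\ln s_i$. Then
\[
b_i=I_0+\int_0^t\sigma_i\,\partial I\,ds,\qquad \partial I=\int_0^1s_ib_i\,di .
\]
This linear Volterra system has nonnegative kernel and source, so $\partial I\ge0$ and $b_i\ge0$. Differentiating $\ln I=\ln I_0+\int_0^t\int\sigma_is_i\,di\,ds$ gives
\begin{equation}\label{eq:elast}
\partial\ln I=S_0-\int_0^t\!\int_0^1\sigma_is_ib_i\,di\,ds\le1 .
\end{equation}
Let $\beta=I_0+\int_0^t\partial I\,ds$, so that $b_i\le\beta$ for all $i$. Since $0\le\dot\chi\le1$,
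\[
\dot\beta=\partial I\le\min(I,S\beta)\le(1-\dot\chi)I+\dot\chi S\beta .
\]
Because $\dot I=\dot\chi SI$, this says that $\frac d{dt}(\beta/I)\le1-\dot\chi$. Hence $b_i-I\le(t-\chi)I$.

Finally, $I=I^\circ(\chi)$ gives $\partial\ln I=S\,(1+\partial\chi)$. Combining this with Eq.~\eqref{eq:elast} and $\dot S=-I\int\sigma_is_i\,di$, we obtain
\[
-S(t_f)\,\partial\chi_f=\int_0^{t_f}\!\int_0^1\sigma_is_i\,(b_i-I)\,di\,dt
\le\int_0^{t_f}(t-\chi)\dot I\,dt=C. \qedhere
\]
\end{proof}

Next we bound the benefit of such a response. Suppose $Z$ has a density $f$, and put
\[
\psi(z,x)=S^\circ(x)\Big(1-\frac{I^\circ(x)}{\lambda(x)}\Big),\qquad
\Theta(z,x)=\int_0^z\psi(w,x)f(w)\,dw .
\]
By the definition of $\lambda$, we have $\Theta(\infty,x)=0$. Up to normalization, $\Theta/f$ is a kernel of the type introduced by \citet{Stein1986}.

\begin{lemma}\label{lem:stein}
If $f$ is log-concave, then $0\le\Theta(z,x)\le zf(z)S^\circ(x)$, and $x-1/\lambda(x)$ is nondecreasing.
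\end{lemma}

\begin{proof}
Replacing $Z$ by $Ze^x$ preserves log-concavity, so for the first assertion we may take $x=0$. Within this proof we drop the superscript $\circ$. Thus $S=1/(1+z)$, $I=zS$ and $0<\lambda<1$. The function $\psi$ changes sign once, from positive to negative, so $\Theta\ge0$.

The integral $\int_0^\infty\psi e^{-\rho w}dw$ is positive for large $\rho$ and tends to $-\infty$ as $\rho\downarrow0$. Choose $\rho>0$ at which it vanishes, and set $\Theta_0(z)=\int_0^z\psi e^{-\rho w}dw\ge0$. The function $Ie^{-\rho z}-\Theta_0$ vanishes at $0$ and at $\infty$. Its derivative is
\[
Ie^{-\rho z}\,\big[(1/\lambda-1)S-\rho\big],
\]
and the bracket is decreasing in $z$. Hence $\Theta_0\le Ie^{-\rho z}$.

Write $f=re^{-\rho z}$. Since $r$ is log-concave, for each $z$ it is either nondecreasing on $(0,z]$ or nonincreasing on $[z,\infty)$. Integrate by parts in $\Theta(z)=\int_0^zr\,d\Theta_0$ in the first case, and in $\Theta(z)=-\int_z^\infty r\,d\Theta_0$ in the second. Since $\Theta_0\ge0$, both give $\Theta(z)\le r(z)\Theta_0(z)\le f(z)I$. This is the first assertion.

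For general $x$, we have $z\,\partial_zI=SI$, so another integration by parts gives
\[
\frac{\E[SI^2]}\lambda-\E[SI]=-\E[\psi I]=\int_0^\infty\Theta\,\frac{SI}z\,dz\le\E[S^2I]\le\E[SI].
\]
Since $\partial_xS=-SI$ and $\partial_x(SI)=SI(S-I)$, we conclude that
\[
\frac d{dx}\frac1\lambda=-1+\frac{\E[SI(I-S)]}{\lambda\,\E[SI]}
\le-1+\frac{\E[SI^2]}{\lambda\,\E[SI]}\le1. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:optimal}
If the initial odds have a log-concave density, then for all $m,t_f>0$ every profile has $\cE\ge\cE^*$. The equilibrium is therefore socially optimal and single-date.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:W0} and Lemma~\ref{lem:stein}, we have $a+x\le1/\lambda(x)$ for $0\le x<\tau^*$, and the reverse inequality for $\tau^*<x\le t_f$. On whichever side of $\tau^*$ the clock $\chi_f$ falls, Eq.~\eqref{eq:J2} therefore gives
\begin{equation}\label{eq:calib}
S_0J-(a+\tau^*)S^\circ(\tau^*)
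=\int_{\tau^*}^{\chi_f}S^\circ\,[1-(a+x)I^\circ]\,dx-C
\le\int_{\tau^*}^{\chi_f}\psi\,dx-C .
\end{equation}
Let $\Psi(z)=\int_{\tau^*}^{\chi_f(z)}\Theta(z,x)\,dx$. This function is locally Lipschitz. It tends to $0$ as $z\to0$ and as $z\to\infty$, because $\psi$ is bounded for $x\in[0,t_f]$ and has mean zero. By Lemmas~\ref{lem:stein} and~\ref{lem:sens}, and since $C\ge0$, for almost every $z$ we have
\[
f\int_{\tau^*}^{\chi_f}\psi\,dx
=\Psi'-\Theta(z,\chi_f)\,\chi_f'
\le\Psi'+f\,S(t_f)\,(-z\chi_f')^+
\le\Psi'+fC .
\]
So the right side of \eqref{eq:calib} has nonpositive expectation, which means that $\Es[J]\le W^*$. The remaining statements follow from Theorems~\ref{thm:unique} and~\ref{thm:threshold}.
\end{proof}

\begin{corollary}\label{cor:gamma}
Let the initial odds be gamma distributed with shape $k$. If $k\ge1$, the equilibrium is single-date and socially optimal for every scale and all $m,t_f>0$. For each $k<1$, there are a scale and values of $m$ and $t_f$ for which it is neither.
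\end{corollary}

\begin{proof}
For $k\ge1$ the density is log-concave, and Theorem~\ref{thm:optimal} applies. For $k<1$, Bernoulli's inequality gives $(1+y/k)^{-k}>1/(1+y)$ for all $y>0$. So the law is not in $\cL$, and Theorem~\ref{thm:threshold} applies.
\end{proof}

\section{Proof of the Four-Thirds Bound}

We return to arbitrary priors. The main step is a lower bound on the infections caused by a given mean exposure, however that exposure is divided among the players. For $v\in[0,1]$, put
\[
\xi_v(t)=\int_0^tu(s)\,\mathbf 1\{u(s)>v\}\,ds .
\]
These numbers do not depend on $Z$.

\begin{lemma}\label{lem:nested}
For every profile and every $Z$, we have $\op(t)\le\int_0^1p^\circ(\xi_v(t))\,dv$.
\end{lemma}

\begin{proof}
Let $A_i=\int_0^t\sigma_iI\,ds$ and $B_v=\int_0^t\mathbf 1\{u>v\}I\,ds$, and put $\tilde p_v=e^{-B_v}$. We first show that
\begin{equation}\label{eq:comon}
\op\le\int_0^1\tilde p_v\,dv .
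\end{equation}
This is an instance of the fact that comonotone sums are largest in convex order \citep{Dhaene2002}, and we prove it directly. Fix $t$, and let $\omega$ be the measure $I(s)\,ds$ on $[0,t]$. For $0\le y\le\omega([0,t])$, choose a set $F$ with $\omega(F)=y$ and $\{u>v_0\}\subset F\subset\{u\ge v_0\}$ for some $v_0$. Each set $\{u>v\}$ contains $F$ or is contained in it. Since $(A_i-y)^+\le\int_{F^c}\sigma_i\,d\omega$,
\[
\int_0^1(A_i-y)^+di\le\int_{F^c}u\,d\omega
=\int_0^1\omega(\{u>v\}\setminus F)\,dv=\int_0^1(B_v-y)^+dv .
\]
For larger $y$ both sides vanish. Also $\int A_i\,di=\int B_v\,dv$. The identity $e^{-A}=1-A+\int_0^\infty(A-y)^+e^{-y}dy$ now gives \eqref{eq:comon}.

Next put $\hat p_v=p^\circ(\xi_v)$ and $\hat I_v=1-S_0\hat p_v$. As functions of $v$, the first is nondecreasing and the second is nonincreasing. Define
\[
\Gamma_v(t)=\int_v^1(\tilde p_w-\hat p_w)\,dw,\qquad N(t)=\max_{0\le v\le1}\Gamma_v(t)\ge0 .
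\]
By \eqref{eq:comon}, $\int_0^1\hat I_w\,dw\le I+N$. Fix $v$. At almost every time with $u\le v$, we have $\dot\Gamma_v=0$. At almost every time with $u>v$,
\[
\dot\Gamma_v=-I\int_v^u\tilde p_w\,dw+u\int_v^u\hat I_w\hat p_w\,dw .
\]
On $[0,u]$, the functions $\hat I_w$ and $\hat p_w\mathbf 1\{w\ge v\}$ are monotone in opposite directions. Chebyshev's integral inequality gives
\[
u\int_v^u\hat I_w\hat p_w\,dw\le\int_0^u\hat I_w\,dw\int_v^u\hat p_w\,dw\le(I+N)\int_v^u\hat p_w\,dw .
\]
Hence $\dot\Gamma_v\le-I(\Gamma_v-\Gamma_u)+N$, which is at most $2N$ whenever $\Gamma_v\ge0$. Since $\Gamma_v(0)=0$, it follows that $N(t)\le2\int_0^tN\,ds$, and so $N\equiv0$. In particular $\Gamma_0\le0$, and \eqref{eq:comon} completes the proof.
\end{proof}

\begin{theorem}\label{thm:poa}
For every prior and all $m,t_f>0$, the equilibrium cost satisfies $\cE^*\le\frac43\cE$ for every profile. The constant $4/3$ cannot be lowered, even if the odds are gamma distributed and the profile simply has half the players always distance and the other half never distance.
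\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $t_0=W^*-a$. Then $0\le t_0<t_f$ and $m\cE^*=t_f-t_0$. By the definition of $W^*$, on $[0,t_f]$ we have
\[
P^\circ(x)\le\oP(x):=\frac{W^*}{a+\max(x,t_0)} .
\]
Since $t\ge\min(\chi,t_0)$, Eq.~\eqref{eq:J1} gives
\[
J\le a+\int_0^{\chi_f}p^\circ(x)\,\big[1-(a+\min(x,t_0))I^\circ(x)\big]\,dx .
\]
If $\chi_f\le t_0$, the right side equals $(a+\chi_f)\op(t_f)\le W^*\op(t_f)$. Otherwise it equals $W^*\op(t_f)+\int_{t_0}^{\chi_f}p^\circ dx$. We now use $\chi_f\le X$ and Lemma~\ref{lem:nested}, take expectations, and replace $P^\circ$ by $\oP$. The result is
\begin{equation}\label{eq:upper}
\Es[J]\le W^*\int_0^1\oP(\xi_v(t_f))\,dv+\int_{t_0}^{\max(X,t_0)}\oP(x)\,dx .
\end{equation}

The right side is unchanged by rearranging $u$ in time, so in evaluating it we may take $u$ nonincreasing. Put $x(t)=\int_0^tu\,ds\le t$. Each set $\{u>v\}$ is now an initial interval, so
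\[
\oP(\xi_v(t_f))=1+\int_0^{t_f}\mathbf 1\{u>v\}\,u\,\oP'(x(t))\,dt .
\]
Here $W^*\oP'=-\oP^2$ above $t_0$, and $\oP'=0$ below it. Integrating over $v$ turns \eqref{eq:upper} into
\[
\Es[J]\le W^*+\int_{\{t\,:\,x(t)>t_0\}}\big[u\oP(x)-(u\oP(x))^2\big]\,dt
\le W^*+\tfrac14(t_f-t_0).
\]
Therefore $m\cE=m-\Es[J]\ge\frac34(t_f-t_0)=\frac34m\cE^*$.

\emph{Lower bound.} Let $Z$ have density $z^{k-1}e^{-z}/\Gamma(k)$, and take $m=1/k$. Fix $t_f$ and let $k\to0$. Then $\E[S_0]\to1$, and dominated convergence gives
\[
m\,\Es[F(Z)]\longrightarrow\Lambda(F):=\int_0^\infty F(z)\,\frac{e^{-z}}{z(1+z)}\,dz ,
\]
uniformly over measurable $F$ with $|F(z)|\le Kz$, for each fixed $K$. This applies to $1-p^\circ(\tau)\le e^{t_f}z$. Writing $H(\tau)=\Lambda(1-p^\circ(\tau))$, we obtain
\[
m\cE^*=\min_\tau\big[m(1-P^\circ(\tau))+(t_f-\tau)P^\circ(\tau)\big]
\longrightarrow\min_\tau\,[H(\tau)+t_f-\tau].
\]
Now $H(0)=0$, and the inequality $1-e^{-y}\le\sqrt y$ gives
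\[
H'(\tau)=\int_0^\infty\frac{\exp(-we^{-\tau})}{(1+w)^2}\,dw
\ge1-e^{-\tau/2}\int_0^\infty\frac{\sqrt w\,dw}{(1+w)^2}=1-\frac\pi2e^{-\tau/2}.
\]
So $H(\tau)\ge\tau-\pi$, and $\lim m\cE^*\ge t_f-\pi$.

Consider the profile in the statement. A player who always distances has disutility $t_f/m$. A player who never distances has disutility $\Es[r(t_f)]$, where $r=1-q$ satisfies $\dot r\le I\le I_0+r/2$. Hence $r(t_f)\le\min(1,2I_0e^{t_f/2})$. Since $dz/(z(1+z))=dI_0/I_0$,
\[
\Lambda(r(t_f))\le\int_0^1\min(1,2I_0e^{t_f/2})\,\frac{dI_0}{I_0}=\frac{t_f}2+1+\ln2 .
\]
Averaging the two halves gives $\lim m\cE\le\frac34t_f+1$. Thus
\[
\lim_{k\to0}\frac{\cE^*}{\cE}\ge\frac{t_f-\pi}{\frac34t_f+1},
\]
and the right side tends to $4/3$ as $t_f\to\infty$.
\end{proof}

The same sharp constant holds for the expected burden. Adding the initial cases to both costs moves their ratio toward~$1$, and in the example $m\,\E[I_0]\le1$, which is negligible as $t_f\to\infty$.

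\section{Discussion}

The conclusions of \citet{OlsonReluga2026} depend on information to different degrees. Uniqueness needs no knowledge of prevalence. Nor does the fact that the equilibrium costs the same as the best uniform policy. The common lock-down date and full optimality tolerate substantial uncertainty, but each can fail once the odds are more dispersed than an exponential law. In a staggered equilibrium, those who lock down first make it safer for the others to stay out, and enough stay out to use up the whole benefit.

The threshold falls at a natural place. Early SI growth is approximated by a pure birth process. Started from $k$ cases, its rescaled size converges to a gamma law of shape $k$. The same limit arises, for any real $k>0$, if there are no initial cases and cases are imported at $k$ times the transmission rate \citep{Kendall1949}. One index case introduced on a known date thus gives the critical shape in Corollary~\ref{cor:gamma}, and rare importation gives a shape below it. We use this only to motivate the priors, and have proved no theorem about finite populations.

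The constant $4/3$ is also the price of anarchy of selfish routing with linear delays \citep{RoughgardenTardos2002}. Our last step, $w-w^2\le1/4$, is the inequality behind that bound, and our example imitates Pigou's half-and-half split. Here the linearity comes from the prior. When the logarithm of the initial prevalence is nearly uniform, the chance that the outbreak takes off before the vaccine arrives is nearly linear in total exposure. The example is one in which a large outbreak is unlikely, and we do not claim that losses near $4/3$ are typical.

One gap remains between Theorems~\ref{thm:threshold} and~\ref{thm:optimal}. For laws with finite mean, membership in $\cL$ is necessary for optimality at all scales and parameter values, and log-concavity is sufficient. We have not determined whether $\cL$ is itself sufficient. Our proofs also use the perfect protection of the threshold-linear response, the absence of discounting and recovery, and the absence of public case reports. Delayed or noisy reports would lead to games between ours and the one of Olson and Reluga.

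\appendix
\section{Proof of Uniqueness}\label{app:unique}

We pair the difference of the payoffs with the difference of the distributions, as in the monotonicity method of \citet{LasryLions2007}. We do so only near the first time at which two equilibria disagree.

Suppose $\mu\ne\nu$ are equilibria, and mark the quantities belonging to $\nu$ with a tilde. Put
\[
\delta=u-\tilde u,\qquad w(t)=\int_0^t\delta\,ds,\qquad
M(t)=\max_{[0,t]}|w|,\qquad \Delta=P^\nu-P^\mu .
\]
The function $\delta$ is right-continuous, and $d\delta=\nu-\mu$ on $(0,t_f]$. Let $t_1<t_f$ be the last time at which $M=0$. The two epidemics agree up to $t_1$, so $\Delta(t_1)=\Delta'(t_1)=0$.

We showed in Theorem~\ref{thm:unique} that both equilibria have payoff $W^*>0$. Hence $\Delta\le0$ on the support of $\mu$ and $\Delta\ge0$ on the support of $\nu$. In other words,
\begin{equation}\label{eq:sign}
\Delta\,d\delta\ge0\quad\text{as a measure.}
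\end{equation}

\paragraph{A local estimate.}
All implied constants below depend only on $t_f$. Let $g=Iq$, so that $\dot g=g(S_0uq-I)$ and $|g|,|\dot g|\le1$. By Eq.~\eqref{eq:delaydyn},
\[
q-\tilde q=-\int_0^t(g-\tilde g)\,ds,\qquad
I-\tilde I=S_0\int_0^t[\delta g+\tilde u(g-\tilde g)]\,ds .
\]
Integration by parts gives $\int_0^t\delta g\,ds=O(M(t))$. Gronwall's inequality then gives $|q-\tilde q|+|I-\tilde I|=O(M(t))$. Since $\Delta'=\Es[g-\tilde g]$, it follows that almost everywhere
\begin{equation}\label{eq:second}
\Delta''=\kappa\delta+O(M),\qquad \kappa=\Es[S_0qg].
\end{equation}
The function $\kappa$ is Lipschitz and strictly positive on $[0,t_f]$. So $\Delta'=\kappa w+Q$, where $Q(t_1)=0$ and $Q'=O(M)$. Consequently,
\[
\int_{t_1}^t\Delta'\delta\,ds
=\tfrac12\kappa w^2+Qw-\int_{t_1}^t\big(\tfrac12\kappa'w^2+Q'w\big)\,ds
=\tfrac12\kappa(t)w(t)^2+O\big((t-t_1)M(t)^2\big).
\]
Integrate \eqref{eq:sign} by parts over $(t_1,t]$ and over $(t_1,t)$. For some constant $K$, all $t\in(t_1,t_f)$ and both choices of sign, we obtain
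\begin{equation}\label{eq:energy}
\tfrac12\kappa(t)w(t)^2\le\Delta(t)\,\delta(t\pm)+K(t-t_1)M(t)^2 .
\end{equation}

\paragraph{Case 1: zeros of $\Delta$ accumulate at $t_1$ from the right.}
Choose a zero $t_2\in(t_1,t_f)$ with $K(t_2-t_1)<\frac12\min\kappa$. Let $t$ maximize $|w|$ on $[t_1,t_2]$, so that $|w(t)|=M(t)>0$. If $t=t_2$, then $\Delta(t)=0$. Otherwise $t$ is an interior extremum of $w$, and $\delta(t-)\delta(t+)\le0$. In both cases $\Delta(t)\delta(t\pm)\le0$ for one choice of sign, which contradicts \eqref{eq:energy}.

\paragraph{Case 2: $\Delta$ has a strict sign just after $t_1$.}
Exchanging $\mu$ and $\nu$ if necessary, let $(t_1,t_2)$ be a maximal interval on which $\Delta>0$, where $t_2\le t_f$. The measure $\mu$ has no mass there, so $\delta$ is nondecreasing on $[t_1,t_2)$. If $\delta(t_1)<0$, Eq.~\eqref{eq:second} would make $\Delta$ negative just after $t_1$. Hence $\delta\ge0$ on $[0,t_2)$, and the definition of $t_1$ forces $\delta>0$ on $(t_1,t_2)$.

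Let $h=\ln(\tilde q/q)$. The formula for $\op$ in Eq.~\eqref{eq:delaydyn} gives
\[
\dot h=I-\tilde I=S_0\int_0^t\delta g\,ds+S_0\int(\tilde q-q)(\min(t,\tau))\,\nu(d\tau).
\]
On $[0,t_2]$, the first term is nonnegative and the second is at least $-\max_{[0,t]}(-h)^+$. Gronwall's inequality gives $h\ge0$. The second term is then nonnegative, while the first is positive after $t_1$. So $h(t_2)>0$ for every $Z$, and $\Delta(t_2)>0$.

By maximality, $t_2=t_f$ and $\Delta>0$ on all of $(t_1,t_f]$. Thus $\mu((t_1,t_f])=0$, so $u=0$ after $t_1$. This contradicts $\delta>0$ and completes the proof of Theorem~\ref{thm:unique}. \qed

\end{document}
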